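# THE EXACT COST OF LEARNING A BAYESIAN RECOGNIZER FROM AN ERGODIC SEQUENCE OF STATES

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hidden state processes, learning by examples, Bayesian classification, ergodicity, strong mixing, neural computation.

**Abstract:** A stationary ergodic process with finitely many states emits conditionally independent outputs. A recognizer is trained on $n$ labelled observations and applied to an independent unlabelled sequence, of which it may read the entire past, or the past and the future. For any loss with finitely many decisions, we determine the minimax asymptotic excess over the Bayes risk. Unless all output densities coincide, it equals the value of an extremal problem for martingales that involves only the model for a single observation. For the zero-one loss, this martingale value vanishes exactly when the densities are linearly independent. The minimax excess is unchanged if the state process is required to be Bernoulli. It is zero if the process is required to be strongly mixing, with no condition on the rate. When the martingale value vanishes, a competitive layer reading a finite window attains the Bayes risk asymptotically, almost surely.

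## 1 PRELIMINARIES

In temporal pattern recognition, neighbouring observations carry information about the current hidden state, and a labelled learning sequence is meant to show how to use it. State, Cocianu, Vlamos and Stefanescu (2007) ask under which dependencies among the states the Bayesian procedure can be learned. They treat independent and Markov states, and their benchmark is the best decision based on one observation. We allow every stationary ergodic dependence, and our benchmark is the best decision based on the whole observed context.

Let $Q$ be a set of $m$ states, $A$ a finite set of decisions and $L:Q\times A\to[0,1]$ a loss. Outputs belong to a $\sigma$-finite measure space $(\aleph,\mathcal C,\sigma)$ with $\mathcal C$ countably generated. Fix successively finer partitions $\mathcal P_k$ generating $\mathcal C$, with $|\mathcal P_k|\le2^k$. The state $q$ has output law $F_q$ with density $f_q$. The symbol $|\cdot|$ applied to a vector denotes the $\ell^1$ norm.

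A *rule* $t$ assigns measurably to each output $x$ a distribution $(t_a(x))_{a\in A}$. For a prior $\xi$ on $Q$, put

$$R(q,t)=\int\sum_aL(q,a)t_a(x)f_q(x)\,\sigma(dx),\qquad R(\xi,t)=\sum_q\xi(q)R(q,t),$$

$$\Phi(\xi)=\min_tR(\xi,t),\qquad \Delta(\xi,t)=R(\xi,t)-\Phi(\xi).$$

A Bayes rule minimizes $T_\xi(a,x)=\sum_q\xi(q)L(q,a)f_q(x)$ over $a$. The function $\Phi$ is concave. Both $\Phi$ and $R(\cdot,t)$ are $\frac12$-Lipschitz on priors.

The states form a stationary ergodic process $(\Lambda_s)_{s\in\mathbb Z}$ with law $\mu$. Given the states, the outputs $X_s$ are independent, with laws $F_{\Lambda_s}$. The *context* is $X_J=(X_s)_{s\in J}$, where either $J=\{-1,-2,\dots\}$ or $J=\mathbb Z\setminus\{0\}$. All results hold for both choices.

A *recognizer* $D$ assigns to the context, in a jointly measurable way, a rule $D(X_J)$ to be applied to $X_0$. With $p=P(\Lambda_0=\cdot\mid X_J)$, its risk is $ER(p,D(X_J))$. The Bayes risk is therefore $E\Phi(p)$, and the excess risk is

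$$\mathcal E_\mu(D)=E\,\Delta(p,D(X_J)).$$

A *learning procedure* measurably turns $S_n=((\Lambda_s,X_s))_{1\le s\le n}$ into a recognizer $D_n$, which is evaluated on an independent copy of the process. The cost of learning in a class $\mathcal M$ of state processes is

$$V(\mathcal M)=\inf_{(D_n)}\ \sup_{\mu\in\mathcal M}\ \limsup_{n\to\infty}E\,\mathcal E_\mu(D_n).$$

The process is fixed before $n$ tends to infinity, so a positive cost means inconsistency.

Let $N=\{v\in\mathbb R^Q:\sum_qv(q)f_q=0\ \text{a.e.}\}$. Its vectors have sum zero. A *fibre* is a class of priors modulo $N$, that is, the set of all priors producing a given mixture density. Define

$$\rho=\sup E\Big[\Phi\Big(\sum_{i=0}^h\lambda_iM_i\Big)-\sum_{i=0}^h\lambda_i\Phi(M_i)\Big].\tag{1}$$

The supremum is over all $h$, all nonrandom probability vectors $\lambda$, and all martingales $M_0,\dots,M_h$ on finite probability spaces with values in one fibre. By conditioning at time $0$, the supremum is the same if $M_0$ is required to be constant, or if the fibre may be chosen randomly at time $0$.

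Our main result is that, unless all the densities coincide,

$$V(\text{ergodic})=V(\text{Bernoulli})=\rho.\tag{2}$$

If they all coincide, the outputs are independent of the states, and the state frequencies in $S_n$ give cost zero. Informally, $M_i$ is the prior obtained by trusting the first $i$ layers of regularity in the learning sequence. Any layer may be the last one that persists, and the recognizer must protect itself against all these possibilities at once.

A *Bernoulli process* is a stationary coding of an i.i.d. sequence. Such a process is ergodic and has a trivial past tail. We use two standard facts about finite-valued processes (Ornstein, 1974; Shields, 1996). Functions of mixing finite Markov chains are Bernoulli. Also, a process is Bernoulli if it has stationary couplings with Bernoulli processes in which the probability of disagreement at time $0$ is arbitrarily small.

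A stationary process is *strongly mixing* if $\alpha(g)\to0$. Here $\alpha(g)$ is the supremum of $|P(B\cap B')-P(B)P(B')|$ over events $B$ and $B'$ determined by the times $\le0$ and $\ge g$, respectively.

The closest negative results are those of Adams and Nobel (1998) and Nobel (1999), who show that density estimation and classification cannot be consistent for all ergodic samples with real-valued observations. Ryabko (2008) proves an impossibility result for discriminating between Bernoulli processes. We use their general method of deceiving a procedure at successive time scales. Formula (2) gives the exact size of the failure for each prescribed output model and loss.

On the positive side, ergodic sequences can be predicted optimally when labels keep arriving (Györfi, Lugosi and Morvai, 1999). No labels are needed for a known discrete channel with linearly independent rows (Weissman et al., 2005, 2007). Recognition with context for Markov states is studied by Christensen, Irle and Willert (2015) and by Gassiat, Kaddouri and Naulet (2023). The consistency theorems for strongly mixing samples known to us, such as those of Steinwart, Hush and Scovel (2009), tie the tuning of the procedure to a rate of mixing. Theorems 4 and 5 need no rate.

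## 2 ASYMPTOTIC ANALYSIS OF THE LEARNING PROBLEM

**Theorem 1.** Assume that the densities do not all coincide. Then $V(\text{Bernoulli})\ge\rho$. This remains true if the procedure is given the densities and the exact law of the output process.

**Proof:** Fix weights and a martingale in (1), with $M_0$ constant and value $\gamma$. We may assume that $M_i=M_i(y_1,\dots,y_i)$, where $y$ is uniform on $\mathbb Z_d^h$ for some $d\ge2$. Indeed, generate the martingale from independent uniform variables $U_1,\dots,U_h$, and replace $M_i$ by its conditional expectation given $\lfloor dU_1\rfloor,\dots,\lfloor dU_i\rfloor$. The new martingale stays in the fibre, which is convex, and converges in $L^1$ to the old one as $d\to\infty$.

Let $F_*$ be the mixture law of the fibre. Choose a state $q_0$ and a set $B$ with $c_0=F_{q_0}(B)-F_*(B)>0$. Fix $\kappa\in(0,1)$.

*1. Slow chains that can be read from the outputs.* Let $W^1,W^2,\dots$ be independent stationary chains on $\mathbb Z_d=\{0,\dots,d-1\}$. At each step, $W^j$ is redrawn uniformly with probability $\beta_j>0$ and otherwise stays unchanged. Put

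$$a_s=\kappa\sum_{j\ge1}(2d)^{-j}W^j_s\in[0,\kappa].$$

In every process constructed below, the outputs are independent given $W$, with laws $(1-a_s)F_*+a_sF_{q_0}$. Thus all these processes have the same output law.

We choose the $\beta_j$ recursively. Let $\varphi_l$ be the frequency of $B$ among $X_{-l},\dots,X_{-1}$, and put

$$\zeta_j=(2d)^j\Big[\frac{\varphi_l-F_*(B)}{\kappa c_0}-\frac{d-1}2\sum_{i<j}(2d)^{-i}\Big].$$

This is the sum of three terms: the average of $W^j$ over the window, a number in $[0,\frac12]$ contributed by the later chains, and an error. By Chebyshev's inequality for the outputs and the ergodic theorem for the earlier chains, the error tends to zero in probability as $l\to\infty$, uniformly in $\beta_j,\beta_{j+1},\dots$.

Choose $l=l_j$ so that the error has modulus less than $\frac14$ with probability at least $1-\kappa2^{-j-1}$. Set $\beta_j=\kappa2^{-j-1}/l_j$. Then $\lfloor\zeta_j+\frac14\rfloor=W^j_0$ with probability at least $1-\kappa2^{-j}$. Hence all the $W_0^j$ are recovered from the past outputs with probability at least $1-\kappa$. Also $\sum_j\beta_j<\infty$.

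*2. The state processes.* Let $u=(u_j)_{j\ge1}$ be a sequence of symbols from $\{0,\dots,h\}$. Take $Y_0$ uniform on $\mathbb Z_d^h$ and independent of $W$. Define $Y_s$ for all $s$ by

$$Y^l_s-Y^l_{s-1}=\sum_{j:u_j=l}(W^j_s-W^j_{s-1})\pmod d,\qquad 1\le l\le h.$$

Almost surely each sum has finitely many nonzero terms, and $(W,Y)$ is stationary. Given $(W,Y)$, draw the states independently, with laws

$$(1-a_s)M_h(Y_s)+a_s\delta_{q_0}.$$

Every value of $M_h$ has mixture $F_*$. The conditional law of the outputs given $(W,Y)$ is therefore the one in step 1, and does not depend on $Y$.

Suppose that the symbols $1,\dots,i$ occur finitely often in $u$. Then the offsets

$$\theta_l=Y^l_s-\sum_{j:u_j=l}W^j_s,\qquad l\le i,$$

do not depend on $s$. Their vector $\theta$ is uniform and independent of $(W,Y_0^{i+1},\dots,Y_0^h)$. If, in addition, each of $i+1,\dots,h$ occurs infinitely often, we say that $u$ has *level* $i$. We then write $\mu_{u,\theta}$ for the law of the states given $\theta$.

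Each $\mu_{u,\theta}$ is Bernoulli. To see this, take $k$ beyond the last occurrence of $1,\dots,i$. The processes

$$W^1,\dots,W^k,\qquad Y^l-\sum_{j\le k:\,u_j=l}W^j\quad(l>i)$$

are independent finite Markov chains with positive transition matrices, and their current values determine $Y_s$. Truncating the series for $a_s$ at $k$ thus gives a state process that is a function of a mixing finite Markov chain. It has a stationary coupling with the original process with disagreement probability at most $(2d)^{-k}$.

*3. Three inequalities.* Fix a learning procedure. For $u$ in which $1,\dots,i$ occur finitely often, generate $(\theta,S_n)$ as above. Let $(W',X')$ be an independent copy of $(W,X)$, and set

$$y'_l=\theta_l+\sum_{j:u_j=l}W'^{\,j}_0,\qquad e_{i,n}(u)=E\,\Delta\big(M_i(y'_1,\dots,y'_i),D_n(X'_J)\big).$$

First, suppose that $u$ has finitely many nonzero entries. Then $y'$ is uniform on $\mathbb Z_d^h$. Since $\sum_i\lambda_iR(M_i,t)\ge\Phi(\sum_i\lambda_iM_i)$ for every rule $t$,

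$$\sum_{i=0}^h\lambda_ie_{i,n}(u)\ge\gamma\quad\text{for every }n.\tag{3}$$

Second, call a word or sequence an *$i$-extension* of a finite word $w$ if it begins with $w$ and contains none of $1,\dots,i$ afterwards. If the sequences $u,u'$ are $i$-extensions of one word of length $k$, then

$$|e_{i,n}(u)-e_{i,n}(u')|\le n\sum_{j>k}\beta_j.\tag{4}$$

Indeed, use the same $W$ and $Y_0$ for both. The first $i$ offsets agree, and the learning sequences can be taken equal unless some chain $j>k$ is redrawn at one of the times $1,\dots,n$.

Third, let $u$ have level $i$, and write $M_i=M_i(Y_0^1,\dots,Y_0^i)$. Under $\mu_{u,\theta}$, the remaining coordinates of $Y_0$ are uniform given $(W,X_J)$. By the martingale property, the law of $\Lambda_0$ given $(W,X_J)$ is $(1-a_0)M_i+a_0\delta_{q_0}$. Every recognizer $D$ therefore has risk at least $ER(M_i,D(X_J))-\kappa$. The recognizer that recovers $W_0$ as in step 1 and uses a Bayes rule for the resulting $M_i$ has risk at most $E\Phi(M_i)+2\kappa$. Consequently,

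$$e_{i,n}(u)\le3\kappa+d^{-i}\sum_{\theta\in\mathbb Z_d^i}E\,\mathcal E_{\mu_{u,\theta}}(D_n).\tag{5}$$

*4. Fixing the levels one at a time.* Suppose that $\limsup_nE\mathcal E_\mu(D_n)<\gamma-5\kappa$ for all the processes $\mu=\mu_{u,\theta}$. By (5),

$$\limsup_ne_{i,n}(u)<\gamma-2\kappa\quad\text{whenever $u$ has level }i.\tag{6}$$

We use a locking argument in the manner of Blum and Blum (1975). We claim that every word $w$ has a finite $i$-extension $w'$ with the following property: for some $n_0$, we have $e_{i,n}(u)<\gamma$ for all $n\ge n_0$ and all finitely supported $i$-extensions $u$ of $w'$.

Suppose not, and start from $w_0=w$. Given $w_{r-1}$, there are a finitely supported $i$-extension $u^r$ of it and an $n_r\ge r$ with $e_{i,n_r}(u^r)\ge\gamma$. Take a prefix of $u^r$ containing $w_{r-1}$, of length $k$ so large that $n_r\sum_{j>k}\beta_j\le\kappa$. Append the symbols $0,i+1,\dots,h$ to obtain $w_r$. The limit $u$ of these words has level $i$. By (4), $e_{i,n_r}(u)\ge\gamma-\kappa$ for every $r$, contradicting (6). This proves the claim.

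Apply the claim successively for $i=0,\dots,h$, each time to the word just obtained, and complete the last word with zeros. The resulting sequence $u$ is an $i$-extension of the word obtained at stage $i$, for every $i$. For large $n$, all the numbers $e_{i,n}(u)$ are then less than $\gamma$, contradicting (3).

Thus $V(\text{Bernoulli})\ge\gamma-5\kappa$. Let $\kappa\to0$ and $\gamma\to\rho$. ∎

The positive results share some notation. Put $K=K_n=\lfloor(\ln n)^{1/3}\rfloor$, and let $[x]_k$ be the cell of $\mathcal P_k$ containing $x$. The quantized context at time $s$ is

$$C_k(s)=([X_{s+j}]_k:j\in J,\ |j|\le k).$$

Write $C_k=C_k(0)$ and $p_k=E(p\mid C_k)$, so that $E|p_k-p|\to0$. Let $\mathcal T_k$ be the set of rules that are constant on the cells of $\mathcal P_k$. By martingale convergence and the Lipschitz property, $\min_{t\in\mathcal T_k}R(\xi,t)\to\Phi(\xi)$ uniformly in $\xi$.

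Our procedures discard the states absent from $S_n$. Almost surely, these are eventually just the states of probability zero. Removing states cannot increase $\rho$, so in the proofs we assume that every state has positive probability.

Let $F^K$ be the matrix $(F_q(B))_{q\in Q,B\in\mathcal P_K}$, and let $\hat F$ be its estimate by relative frequencies in $S_n$. Given the states, the outputs of each state are i.i.d., and almost surely their number grows linearly. Hoeffding's inequality and the Borel–Cantelli lemma give, almost surely for all large $n$,

$$\delta_n:=\max_q|\hat F_q-F_q^K|\le2^Kn^{-1/3}.$$

Define $\hat R$ on $\mathcal T_K$ by using $\hat F$, and put $\hat\Delta(\xi,t)=\hat R(\xi,t)-\min_{t'\in\mathcal T_K}\hat R(\xi,t')$. Then, almost surely,

$$K\delta_n\to0,\qquad\sup_{\xi,\ t\in\mathcal T_K}|\hat\Delta(\xi,t)-\Delta(\xi,t)|\to0.\tag{7}$$

**Theorem 2.** For each $\varepsilon\in(0,1)$ there is a learning procedure, not depending on the densities, such that for every ergodic $\mu$,

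$$\limsup_n\mathcal E_\mu(D_n)\le\rho+C\sqrt\varepsilon\quad\text{almost surely}.$$

The constant $C$ depends only on the family of densities.

**Proof:** *1. Martingales that nearly stay in a fibre.* Let $\Pi$ be the orthogonal projection onto $N^\perp$. Consider any martingale of priors on a finite probability space such that $z=\Pi(M_h-M_0)$ satisfies $E|z|\le\eta^2$. We claim that, for all weights $\lambda$,

$$E\Big[\Phi\Big(\sum_i\lambda_iM_i\Big)-\sum_i\lambda_i\Phi(M_i)\Big]\le\rho+(2m+3)\eta.\tag{8}$$

We may assume $0<m\eta\le1$. Let $\xi_0$ be the uniform prior, and set

$$M_h'=\begin{cases}(1-m\eta)(M_h-z)+m\eta\,\xi_0,&|z|\le\eta,\\(1-m\eta)M_0+m\eta\,\xi_0,&|z|>\eta.\end{cases}$$

This is a prior in the fibre of $(1-m\eta)M_0+m\eta\xi_0$. So are its conditional expectations $M_i'$ in the given filtration. Since $P(|z|>\eta)\le\eta$, we have $E|M_i'-M_i|\le E|M_h'-M_h|\le(2m+3)\eta$. Applying (1) to $M'$ and using the Lipschitz property proves (8).

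The kernels of $v\mapsto vF^K$ decrease to $N$, so they eventually equal $N$. Moreover $|vF^K|$ is nondecreasing in $K$. Hence there is a constant $c$ such that, for all large $K$,

$$|\Pi v|\le c\,|vF^K|\quad\text{for all }v.\tag{9}$$

We take one $c$ that serves for every subfamily of the densities.

*2. The procedure.* The recognizer obtains the law of $(C_K,[X_0]_K)$ from the limiting frequencies in the past of the unlabelled sequence. By ergodicity these are almost surely correct, so we treat this law as known. Write $E'$ for expectation over the unlabelled sequence with $S_n$ fixed. Let $\hat\nu_k(q,w)$ be the frequency of $(\Lambda_s,C_k(s))=(q,w)$ among the complete windows of $S_n$.

First choose a prior-valued function $\hat p$ of $C_K$ minimizing

$$E'\big|\hat p\hat F-P([X_0]_K=\cdot\mid C_K)\big|+\sum_{k=1}^K2^{-k}\sum_{q,w}\big|E'[\hat p(q);C_k=w]-\hat\nu_k(q,w)\big|.\tag{10}$$

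Put $M_k=E'(\hat p\mid C_k)$, so that $M_K=\hat p$. Let $k_0$ be the least $k\ge1$ with $E'|(M_K-M_k)\hat F|\le\varepsilon$. Finally, choose a $\mathcal T_K$-valued function $D_n$ of $C_K$ minimizing

$$\max_{k_0\le k\le K}E'\hat\Delta(M_k,D_n).$$

Both minimizations are performed to within $1/n$ on finite grids, which makes the choices measurable.

*3. The risk.* For the candidate $p_K$, the first term of (10) is at most $\delta_n$. The second tends to zero almost surely, by the ergodic theorem and dominated convergence. Thus (10) also tends to zero for $\hat p$. It follows that

$$E'|(M_K-p_K)F^K|\to0,\qquad E'|M_k-p_k|\to0\quad\text{for each fixed }k.$$

Fix $k_1$ with $E|p-p_{k_1}|<\varepsilon$. Since $F^K$ is a contraction in $\ell^1$,

$$\limsup_nE'|(M_K-M_{k_1})\hat F|\le E|p-p_{k_1}|<\varepsilon.$$

Hence $k_0\le k_1\le K$ for all large $n$. By (7) and the minimax theorem for finite games,

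$$\max_{k_0\le k\le K}E'\Delta(M_k,D_n)\le\max_\lambda E'\Big[\Phi\Big(\sum_{k=k_0}^K\lambda_kM_k\Big)-\sum_{k=k_0}^K\lambda_k\Phi(M_k)\Big]+o(1).$$

By (9) and the choice of $k_0$, we have $E'|\Pi(M_K-M_{k_0})|\le c(\varepsilon+2\delta_n)$. So (8) bounds the right-hand side by $\rho+(2m+3)\sqrt{c\varepsilon}+o(1)$. Therefore

$$\mathcal E_\mu(D_n)\le E'\Delta(M_{k_1},D_n)+E'|M_{k_1}-p|\le\rho+(2m+3)\sqrt{c\varepsilon}+\varepsilon+o(1).\qquad∎$$

Since the excess risk is bounded, Theorems 1 and 2 prove (2).

We next determine when $\rho$ vanishes. Let $A(x)$ be the set of decisions that minimize $T_\xi(\cdot,x)$ for at least one strictly positive prior $\xi$. For any vector $v$, define $T_v$ by the same formula as $T_\xi$.

**Theorem 3.** The following conditions are equivalent.

(i) $\rho=0$.

(ii) $\Phi$ is affine on every fibre.

(iii) For each $v\in N$ and almost every $x$, the function $a\mapsto T_v(a,x)$ is constant on $A(x)$.

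For $A=Q$ and the zero-one loss, they hold if and only if the densities are linearly independent.

**Proof:** Clearly (ii) implies (i). Assume (i), and take $\xi,\xi'$ in one fibre. Let $M_1$ equal $\xi$ or $\xi'$ with probabilities $\frac13$ and $\frac23$, let $M_0=EM_1$, and take equal weights. A concave function with equality at the midpoint of a segment is affine on that segment. Hence $\Phi$ is affine on the first two thirds of $[\xi,\xi']$. By symmetry it is affine on the last two thirds, and (ii) follows.

Write $\Phi=\int\phi_x\,\sigma(dx)$, where $\phi_x(\xi)=\min_aT_\xi(a,x)$. Assume (ii) and fix $v\in N$. Whenever $\xi\pm sv$ are priors, the nonnegative quantity $2\phi_x(\xi)-\phi_x(\xi+sv)-\phi_x(\xi-sv)$ has integral zero. Use rational $\xi,s$ and then continuity. For almost every $x$, the function $\phi_x$ is then affine in direction $v$ throughout the open simplex.

All decisions attaining the minimum at a given positive $\xi$ must therefore have the same slope $T_v(a,x)$. Near $\xi$, no other decision attains the minimum. The common slope is thus locally constant, hence constant, which is (iii).

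Conversely, (iii) says that the piecewise linear function $\phi_x$ has constant slope in direction $v$ in the open simplex. Integration and continuity give (ii).

For the zero-one loss and $v\in N$, we have $T_v(a,x)=-v(a)f_a(x)$ almost everywhere. Also $A(x)$ contains every $a$ with $f_a(x)>0$. Under (iii), the numbers $v(a)f_a(x)$ for these $a$ are equal and have sum zero. They all vanish, so $v=0$. The converse is immediate. ∎

For example, take three states with the zero-one loss, with $f_1=f_2$ and with $f_3$ supported on a disjoint set. Then $\Phi(\xi)=\min(\xi(1),\xi(2))$, and

$$\rho=\tfrac12\sup E\Big[\sum_i\lambda_i|z_i|-\Big|\sum_i\lambda_iz_i\Big|\Big]$$

over weights $\lambda$ and martingales $z$ in $[-1,1]$. The choice $z_0=0.4$, $z_1\in\{1,-0.6\}$, $\lambda=(0.6,0.4)$ gives $\rho\ge0.09$. In the other direction,

$$E\Big|\sum_i\lambda_iz_i\Big|\ge E\Big[z_h\sum_i\lambda_iz_i\Big]=\sum_i\lambda_iEz_i^2\ge\sum_i\lambda_iE|z_i|-\tfrac14,$$

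so $\rho\le\frac18$.

Under strong mixing the cost disappears for every family of densities. This follows from a general statement about histograms.

**Theorem 4.** Fix $\varepsilon\in(0,1)$. For each $n$, let $(Z_s)$ be a stationary process, possibly depending on $n$, with at most $n^{1-\varepsilon}$ values and marginal law $\nu$. Assume that its mixing coefficients satisfy $\alpha_n(g_n)\to0$ for some positive integers $g_n=n^{o(1)}$. If $H_I$ denotes the empirical distribution of $(Z_s)_{s\in I}$, then

$$E|H_{[1,n]}-\nu|\to0.$$

**Proof:** Write $g=g_n$ and $\alpha=\alpha_n(g_n)$. Let $U,U'$ be finitely valued random vectors in a Euclidean unit ball, determined by two time intervals at distance at least $g$. Then

$$|E\langle U,U'\rangle-\langle EU,EU'\rangle|\le8\alpha.\tag{11}$$

For scalars the bound is $4\alpha$. Grothendieck's inequality, whose real constant is less than $2$ (Krivine, 1979), extends it to vectors. Covariance inequalities of this kind are due to Dehling (1983).

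*1. A block histogram has little mass where it greatly exceeds $\nu$.* Let $r=\lfloor(1-\varepsilon/2)\log_2n\rfloor$ and $\ell=2^r$. Choose $\tau$ uniformly in $[1,\ell]$, independently of the process, and put $Z=Z_\tau$. Let $I_i$ be the dyadic block of length $2^i$ containing $\tau$, and put $I_i'=I_{i+1}\setminus I_i$. Given the process and $I_i$, the law of $Z$ is $H_{I_i}$.

Set $h_i=H_{I_i}(Z)$ and $w_i=H_{I_i'}(Z)/h_i$. Then $Ew_i\le1$, $h_0=1$ and $2h_{i+1}=h_i(1+w_i)$. Consequently,

$$0\le\ln(\ell h_r)=\sum_{i<r}\ln(1+w_i)\le\sum_{i<r}\sqrt{w_i}.\tag{12}$$

Fix $b>1$ and consider the event $B=\{h_r>b^2\nu(Z)\}$. The set $\{z:H_{I_r}(z)>b^2\nu(z)\}$ has $\nu$-measure at most $b^{-2}$. Hence $P(B,\ h_i\le b\nu(Z))\le1/b$, and the Cauchy–Schwarz inequality gives

$$E[\sqrt{w_i};\,B,\ h_i\le b\nu(Z)]\le b^{-1/2}.$$

On the other hand, $E[\sqrt{w_i};\,h_i>b\nu(Z)]=E\langle U,U'\rangle$, where

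$$U=\sqrt{H_{I_i}}\;1\{H_{I_i}>b\nu\},\qquad U'=\sqrt{H_{I_i'}}.$$

Condition on $I_i$. Delete the $g$ observations of $I_i'$ nearest to $I_i$, or all of them if there are fewer, keeping the normalization. This changes $U'$ into a vector $U''$ at Euclidean distance at most $\min(1,\sqrt{g2^{-i}})$. By Jensen's inequality, $EU''\le\sqrt\nu$ coordinatewise. Also $\langle U,\sqrt\nu\rangle\le b^{-1/2}$. Thus (11) gives

$$E\langle U,U'\rangle\le b^{-1/2}+8\alpha+\min(1,\sqrt{g2^{-i}}).$$

The last terms sum over $i$ to $O(1+\log g)=o(r)$. By (12),

$$E[\ln(\ell h_r);B]\le r\,(2b^{-1/2}+o(1)).$$

There are at most $n^{1-\varepsilon}$ values, so $P(\ell h_r<n^{\varepsilon/4})\le n^{1-3\varepsilon/4}/\ell\to0$. The left-hand side above is therefore at least $(P(B)-o(1))\frac\varepsilon4\ln n$. We obtain

$$\limsup_nE\sum_zH_{[1,\ell]}(z)\,1\{H_{[1,\ell]}(z)>b^2\nu(z)\}=\limsup_nP(B)\le\frac{12}{\varepsilon\sqrt b}.\tag{13}$$

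*2. Averaging the blocks.* Divide $[1,n]$ into $k=\lfloor n/\ell\rfloor\to\infty$ blocks of length $\ell$ and a remainder of vanishing relative length. For the $j$th block histogram $H_j$, put $U_j=(H_j/\nu)1\{H_j\le b^2\nu\}$. Its norm in $L^2(\nu)$ is at most $b$. Since $\ell\ge g$ eventually, (11) applies to nonadjacent blocks, and

$$E\Big\|\frac1k\sum_jU_j-EU_1\Big\|^2_{L^2(\nu)}\le b^2\Big(\frac3k+8\alpha\Big)\to0.$$

The $L^1(\nu)$ norm is no larger than the $L^2(\nu)$ norm. Restoring the truncated parts by (13) gives $\limsup_nE|H_{[1,n]}-\nu|\le24/(\varepsilon\sqrt b)$. Let $b\to\infty$. ∎

**Theorem 5.** Let $D_n$ minimize the empirical loss, over the complete windows of $S_n$, among all functions of $(C_K,[X_0]_K)$. Then $E\mathcal E_\mu(D_n)\to0$ for every family of densities and every strongly mixing $\mu$.

**Proof:** Given the states, a past event and a future event of $(\Lambda,X)$ are independent. Their conditional probabilities are $[0,1]$-valued functions of the past and of the future states, respectively. Thus $(\Lambda,X)$ has the same mixing coefficients as $\Lambda$.

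The process $Z_s=(\Lambda_s,C_K(s),[X_s]_K)$ has at most $m2^{K(2K+1)}=n^{o(1)}$ values, and $\alpha_n(3K)\le\alpha(K)\to0$. By Theorem 4, the largest difference between empirical and true risk, over the functions considered, tends to zero in mean. Their smallest true risk is $E\min_{t\in\mathcal T_K}R(p_K,t)$, which tends to $E\Phi(p)$. ∎

## 3 NEURAL IMPLEMENTATION

The recognizer of Theorem 2 reads an infinite past. When $\rho=0$, a competitive layer reading a finite window suffices. The construction adapts the unbiased loss estimates of Weissman et al. (2005, 2007) to densities that are unknown and may be linearly dependent. Only differences between the risks of Bayes rules need to be estimated, as in the global observability condition of partial monitoring (Bartók et al., 2014).

The layer has $K$ neurons. The memory of neuron $i$ consists of a nonrandomized rule $t_i\in\mathcal T_K$ and a function $g_i$ that is constant on the cells of $\mathcal P_K$, with values in $K^{-1}\mathbb Z\cap[-K,K]$. Write $F_qg=\int g\,dF_q$. For a choice of memories, put

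$$a=\max_{q,i,j}\big[R(q,t_i)-R(q,t_j)-F_q(g_i-g_j)\big],\qquad b=\max_\xi\min_i\Delta(\xi,t_i).$$

Learning selects, from the finitely many choices, one that minimizes the estimate of $a+b$ computed with $\hat F$, $\hat R$ and $\hat\Delta$.

During recognition, the layer reads the unlabelled sequence around the times $s_j=-j(K+1)$. Each earlier occurrence of the present context contributes to the inhibition of the neurons. For $0\le l<n$, put

$$u_i(l)=\sum_{j=1}^l1\{C_K(s_j)=C_K(0)\}\,g_i(X_{s_j}),\qquad \pi_i(l)=\frac{\exp(-u_i(l)/\sqrt n)}{\sum_{i'}\exp(-u_{i'}(l)/\sqrt n)}.$$

Neuron $i$ wins with probability $\bar\pi_i=\frac1n\sum_{l<n}\pi_i(l)$, and the decision is then $t_i(X_0)$. The probabilities $\bar\pi_i$ depend on finitely many coordinates of $X_J$ and do not involve $X_0$.

**Theorem 6.** If $\rho=0$, this procedure satisfies $\mathcal E_\mu(D_n)\to0$ almost surely for every ergodic $\mu$.

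**Proof:** *1. The learned memories satisfy $a+b\to0$.* Fix $\eta>0$. Choose a finite $\eta$-net of the simplex consisting of strictly positive priors, and nonrandomized Bayes rules $t_i$ for them with $t_i(x)\in A(x)$. These rules have $b\le\eta$. By Theorem 3(iii), each vector $R(\cdot,t_i)-R(\cdot,t_1)$ is orthogonal to $N$.

The vectors $(F_qg)_{q\in Q}$, with $g$ constant on the cells of some $\mathcal P_k$, form a linear space whose orthogonal complement is $N$. Hence there are such functions $g_i$ with $F_qg_i=R(q,t_i)-R(q,t_1)$ for all $q$. They give $a=0$.

For large $K$, approximate the $t_i$ by nonrandomized rules in $\mathcal T_K$, round the $g_i$ to the grid, and repeat one neuron to fill the layer. This gives admissible memories with $a+b\le2\eta$. By (7), the estimates of $a+b$ are uniformly accurate. Thus the selected memories satisfy $a+b\to0$ almost surely.

*2. The competition does as well as the best neuron for each context.* Fix $S_n$. Consider exponential weighting with rate $\eta$, with $K$ experts and losses in $[-K,K]$. On any sequence of $n'$ rounds, its regret is at most $(\ln K)/\eta+\eta n'K^2/2$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

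Run this algorithm with $\eta=n^{-1/2}$ and losses $g_i(X_s)$ at the times $s=0,K+1,\dots,(n-1)(K+1)$, separately for each of the at most $2^{2K^2}$ contexts. By stationarity, its expected average loss is $E'\sum_i\bar\pi_ig_i(X_0)$. For every assignment $i(\cdot)$ of neurons to contexts, it follows that

$$E'\sum_i\bar\pi_ig_i(X_0)\le E'g_{i(C_K)}(X_0)+\frac{2^{2K^2}\ln K+K^2/2}{\sqrt n}.\tag{14}$$

The last term tends to zero.

*3. The risk.* Given $(\Lambda_0,X_J)$, the output $X_0$ has law $F_{\Lambda_0}$. We may therefore replace $g_i(X_0)$ by $F_{\Lambda_0}g_i$ on both sides of (14). By the definition of $a$, the risk of the layer is at most

$$E'R(p_K,t_{i(C_K)})+a+o(1).$$

Choose $i(C_K)$ to minimize $R(p_K,t_i)$. The risk is then at most $E\Phi(p_K)+a+b+o(1)$, which tends to $E\Phi(p)$. ∎

## 4 CONCLUSIONS

For densities that do not all coincide, the cost of learning the Bayesian recognizer under arbitrary ergodic dependence is the martingale value (1). By Theorems 1, 3 and 6, a procedure consistent for all ergodic state processes exists if and only if $\Phi$ is affine on every fibre or all the densities coincide. For the zero-one loss, the densities must be linearly independent or all equal.

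Thus, under the zero-one loss and with informative outputs, two states sharing one density already rule out universal consistency. So does having more states than output symbols. The full cost is incurred on Bernoulli processes, while strong mixing at any rate removes it.

When $\rho>0$, Theorem 2 approaches the infimum using the entire unlabelled past, and we have not shown that the infimum is attained. Theorem 5 gives convergence in mean only. No rates of convergence or bounds on training time are claimed.
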